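# The size of the weakest link in periodic cubic polycrystals: A sharp threshold for statistical volume elements in metal fatigue

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a periodic, linearly elastic aggregate of $V$ cube-shaped grains of an anisotropic cubic crystal, with independent uniform orientations and a prescribed non-hydrostatic mean strain. We ask how large a computational cell must be to capture the largest grain-averaged resolved shear stress. Fix $\delta>0$ and let $V\to\infty$. If the aggregate is cut into cells of at least $(\log V)^{2+\delta}$ grains, each solved separately with periodic conditions, then the weakest-link formula holds in Kolmogorov–Smirnov distance. Moreover, the worst cell contains the most stressed grain with probability tending to one. The exponent 2 is sharp for locating this grain: every rule that scores grains from neighborhoods of $O((\log V)^{2-\delta})$ grains misses it with probability tending to one. We also show that the relative scatter of the maximum is $(\log V)^{-1+o(1)}$. The anisotropy need not be small.

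**AMS subject classifications:** Primary 60G70, 74Q05; secondary 35B27, 62G32.

**Keywords and phrases:** Extreme value, metal fatigue, polycrystal, statistical volume element, stochastic homogenization, weakest link.

## 1. Introduction

A fatigue crack tends to form where the local driving force is largest, but a real component contains far too many grains to be simulated. Practitioners therefore simulate many small cells, called statistical volume elements (SVEs), and record the largest fatigue indicator in each. They then treat the component as a chain of independent links, following Weibull [1], and inspect the worst cells to learn which arrangements of grains are dangerous; see for instance Przybyla and McDowell [2] or Gu et al. [3]. Vandekerkhove, Padbidri and McDowell [4] fitted mixtures of Gumbel and Normal laws to such maxima for elastic cells of 125 and 1000 grains, and found that the selected model changed with the size of the cell. This raises a question that comes before the choice of a model: how large must a cell be for its maximum to represent a link of the component?

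For averaged quantities, the error due to a finite cell is well understood; see Gloria and Otto [5] and Gloria, Neukamm and Otto [6]. For extremes, the effects of sample size and of grain neighborhoods have been explored numerically, for example by Stopka et al. [7] and by Bretin and Bocher [8]. In resistor networks, Machta and Guyer [9] and Li and Duxbury [10] argued heuristically that the largest current is produced by a rare defect made of about $\log V$ elements. The same volume appears in the large-scale regularity theory of Armstrong and Smart [11], Armstrong and Mourrat [12] and Gloria, Neukamm and Otto [13], which gives upper bounds on local fields. We know of no published result that determines the scatter of the maximum, or the amount of microstructure needed to find it.

The purpose of this paper is to determine both, up to factors $(\log V)^{o(1)}$, for the polycrystal of [4] under periodic conditions with a prescribed mean strain. The answer differs from the volume of the defect. Cells of $(\log V)^{1+\delta}$ grains give the maximum to leading order. However, the weakest link consists of $(\log V)^{2+o(1)}$ grains: larger cells give both the law of the maximum and the cell where it occurs, while no score computed from smaller neighborhoods can locate it. The exponent does not depend on the elastic constants.

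Section 2 describes the model and the problem, and Section 3 states the results. Section 4 discusses their scope. The theorems are proved in Appendix A. Appendix B, which does not depend on the results of Appendix A, collects the facts quoted from the literature and proves three deterministic lemmas.

## 2. Problem and methodology

The specimen is the torus $\mathbb T_r=(\mathbb R/r\mathbb Z)^3$, made of the $V=r^3$ grains $Q_x=x+[0,1)^3$. Grain $x$ has an orientation $\omega_x\in SO(3)$. For a symmetric matrix $M$, let $M^\circ$ be its traceless part. The stiffness of a cubic crystal with orientation $o$ is
$$\mathsf A(o)M=\kappa(\operatorname{tr}M)I+2\mu M^\circ+\beta\,\Pi(o)M,$$
where $\Pi(o)$ is the orthogonal projection onto the traceless matrices that are diagonal in the frame $o$. We write $\mathsf A$ for the field equal to $\mathsf A(\omega_x)$ on $Q_x$. Given a mean strain $E$, the strain $\varepsilon$ is determined by
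$$\varepsilon=E+\nabla^su,\qquad u\text{ periodic},\qquad \operatorname{div}(\mathsf A\varepsilon)=0, \tag{1}$$
where $\nabla^s$ is the symmetric gradient.

Let $(P_\alpha)$ be a finite family of nonzero traceless symmetric matrices, closed under change of sign, such as the signed Schmid tensors of a face-centered cubic crystal. The resolved shear stresses and their maxima are
$$Z_{x,\alpha}=\int_{Q_x}\omega_xP_\alpha\omega_x^T:\mathsf A\varepsilon,\qquad R_x=\max_\alpha Z_{x,\alpha},\qquad X(r)=\max_xR_x .$$
The *critical grain* $x_*$ is the maximizer of $R_x$, with ties broken uniformly at random. Distances are measured in the supremum norm.

**Cell Size Problem.** *For which $L$ can the law of $X(r)$ and the position of $x_*$ be recovered from pieces of the specimen of side $L$?*

**The SVE method.** Suppose that $L$ divides $r$, and cut the specimen into $V/L^3$ cubic cells. Regard each cell as a torus and solve (1) on it. This gives a value $\tilde R_x$ in every grain. The maximum $\tilde X=\max_x\tilde R_x$ has distribution function $P(X(L)\le t)^{V/L^3}$.

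**Local rules.** An *$L$-local rule* gives each grain $x$ a score, which is an arbitrary measurable function of the orientations within distance $L$ of $x$. The function may depend on $x$ and $r$. The rule returns the grain $\hat x$ of highest score, with ties broken in a fixed order. The SVE method is an $L$-local rule, and so is any surrogate stress model with a window of that size.

**Discussion.** The following heuristic explains the exponent and is not used in the proofs. The critical grain lies in an arrangement of probability about $1/V$, so its relative lead over its competitors should be about $1/\log V$. The grains beyond distance $L$ perturb the load on this arrangement by a relative amount $(\sum_{|y|>L}|y|^{-6})^{1/2}\asymp L^{-3/2}$. The two quantities balance when $L^3=(\log V)^2$. The main difficulty is to establish both orders of magnitude, from above and from below, around a rare arrangement whose shape is unknown.

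## 3. Assumptions and asymptotic results

The following assumptions are in force throughout.

**Assumption (C).** The crystal is stable and anisotropic: $\kappa>0$, $\mu>0$, $2\mu+\beta>0$ and $\beta\ne0$.

**Assumption (O).** The orientations are independent and Haar distributed.

**Assumption (E).** The mean strain is fixed and $E^\circ\neq0$.

In the usual notation $\beta=C_{11}-C_{12}-2C_{44}$, so (C) covers the austenitic steel of [4]. If $\beta=0$ or $E^\circ=0$, the stress is constant in space.

Let $m_r$ be a median of $X(r)$. In the three theorems, $\delta>0$ is fixed, $r\to\infty$, and $L$ may depend on $r$.

**Theorem 1** (Scatter). *We have*

*i)* $P\big(|X(r)-m_r|\le m_r(\log V)^{-1+\delta}\big)\to1$;

*ii)* $\sup_tP\big(|X(r)-t|\le m_r(\log V)^{-1-\delta}\big)\to0$.

**Theorem 2** (Large cells suffice). *Suppose that $L$ divides $r$.*

*i) If $L^3\ge(\log V)^{1+\delta}$, then $\tilde X/X(r)\to1$ in probability.*

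*ii) If $L^3\ge(\log V)^{2+\delta}$, then*
$$\sup_t\Big|P(X(r)\le t)-P(X(L)\le t)^{V/L^3}\Big|\to0 .$$

*iii) If $L^3\ge(\log V)^{2+\delta}$, then with probability tending to one every maximizer of $\tilde R_x$ lies in the same cell as $x_*$.*

**Theorem 3** (Smaller neighborhoods fail). *If $L^3\le(\log V)^{2-\delta}$, then, uniformly over all $L$-local rules,*
$$P(|\hat x-x_*|\le L)\to0 .$$

The proofs are given in Appendix A.

## 4. Summary and conclusions

Theorems 2 iii) and 3 place the threshold for locating the critical grain at $(\log V)^{2+o(1)}$ grains. Above it, weakest-link extrapolation is valid in Kolmogorov–Smirnov distance, and hence also in the ICE distance of [4]. No parametric model for the cell maximum is needed.

For cells of between $(\log V)^{1+\delta}$ and $(\log V)^{2-\delta}$ grains, the SVE method returns the right value to leading order but finds it in the wrong cell. Agreement of the computed maxima across cell sizes therefore does not show that the cells are large enough to identify the critical site.

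The results are asymptotic and give no numerical constants. They concern the exact solution of (1), and do not cover free surfaces or plasticity. Theorem 3 concerns the position of the maximum; we do not prove that the formula in Theorem 2 ii) fails below the threshold.

## Appendix A

### A.1. Notation and basic estimates

Since $\mathsf A(o)I=3\kappa I$ for all $o$, the hydrostatic part of $E$ does not affect $R_x$. We therefore assume that $E$ is traceless and $|E|=1$. Decreasing $\delta$ only strengthens the theorems, so we assume $\delta\le1-2/p$, where $p>2$ is the exponent in (B1).

Put $H=\log V$. Fix a small $\theta>0$, and let $W$ be the power of two in $[H^\theta,2H^\theta)$. We use the following conventions, always for large $r$.

- Constants $c,C$ may depend on the material and on $\theta$.
- $W^*$ denotes a suitable power of $W$ whose exponent is an absolute constant, which may change from line to line. We write $a\prec b$, or $b\succ a$, for $a\le W^*b$. Only finitely many exponents occur, so by choosing $\theta$ small we make all these factors smaller than any prescribed positive power of $H$.
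- A quantity is *negligible* if it is $O(V^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.
- $B_s(x)$ is the cube of side $s$ centered at $x$, and $2B$, $3B$ are concentric dilates of $B$. Auxiliary scales are rounded to powers of two.
- $\|\zeta\|_D$ is the $L^2(D)$ norm, $[\zeta]_D=|D|^{-1/2}\|\zeta\|_D$, and $(\zeta)_D$ is the mean over $D$. A set of grains is identified with its union.

Sets obtained below by projection are analytic, hence measurable. Until Section A.5 we work on a torus $\mathbb T_n$ with $H^{1+\delta}\le n^3\le V$, and all estimates are uniform in $n$.

A strain $\zeta=\nabla^su$ is *in equilibrium* in $D$ if $\operatorname{div}(\mathsf A\zeta)=0$ there. For a symmetric matrix field $f$, let $Gf=\nabla^su$, where $u$ is periodic and $\operatorname{div}(\mathsf A\nabla^su-f)=0$. The operator $G$ is self-adjoint and $0\le G\le\mathsf A^{-1}$. The energy estimate gives $[\varepsilon]_{\mathbb T_n}\le C$, so $\mathbb E\|\varepsilon\|_{Q_x}^2\le C$ by stationarity.

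Write $Z=Z_{x,\alpha}=\langle g,\varepsilon\rangle$, where $g=1_{Q_x}\mathsf A(\omega_xP_\alpha\omega_x^T)$, and let $\eta=Gg$. Suppose that the stiffness is changed on a set $S$ of grains, and mark the new objects by primes. Subtracting the equations gives
$$\varepsilon'-\varepsilon=-G'(\mathsf A'-\mathsf A)\varepsilon=-G(\mathsf A'-\mathsf A)\varepsilon'. \tag{2}$$
If $x\notin S$, the same identity holds for $\eta$, and
$$Z'-Z=-\langle\eta,(\mathsf A'-\mathsf A)\varepsilon'\rangle,\qquad \partial_yZ=-\langle\eta,(\partial_y\mathsf A)\varepsilon\rangle\quad(y\ne x). \tag{3}$$
Here $\partial_y$ is a derivative in the orientation of grain $y$. This is the sensitivity calculus of [5]. The tensor $\mathsf A'-\mathsf A$ acts only on traceless parts. In particular $\|\varepsilon'-\varepsilon\|\le C\|\varepsilon^\circ\|_S$, and likewise for $\eta$.

**Lemma 1.** *For a cube $\Lambda$ of grains with side $\ell\le n$, we have $\mathbb E|(\varepsilon)_\Lambda-E|^2\le C\ell^{-3(1-2/p)}$.*

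*Proof.* By stationarity $\mathbb E(\varepsilon)_\Lambda=E$. Let $h$ be the change in $\varepsilon$ when grain $0$ is resampled, and let $p'$ be conjugate to $p$. By (2) and (B1), $\|h\|_{L^{p'}}\le C\|\varepsilon\|_{Q_0}$. The Efron–Stein inequality and stationarity bound the variance by
$$\mathbb E\sum_y|(h)_{\Lambda+y}|^2\le\mathbb E\Big[\big(\ell^{-3/p'}\|h\|_{L^{p'}}\big)^{2-p'}\|h\|_{L^{p'}}^{p'}\Big]\le C\ell^{-3(1-2/p)}.\qquad\square$$

**Lemma 2.** *W.o.p. the configuration is* regular, *meaning that it has the following two properties.*

*i) If $H^{1/3}W\le s\le s'\le n$ and $\zeta$ is in equilibrium in $B_{s'}(x)$, then $[\zeta]_{B_s(x)}\le C[\zeta]_{B_{s'}(x)}$.*

*ii) Let $B$ be a cube of grains with side at most $\min(H^3,n/2)$, and let $\zeta$ be a strain with $\operatorname{div}(\mathsf A\zeta-f)=0$ in $2B$. For every set $S$ of grains in $B$,*
$$\|\zeta\|_S\prec(|S|+H)^{1/2}\big([\zeta]_{2B}+\|f\|_{L^\infty(2B)}\big).$$

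*Proof.* Part i) follows from (B3) and a union bound over $x$.

For ii) we may assume $|B|\ge H$. Use nested grids of meshes $W^j$, for those $j\ge1$ such that $W^{j+1}$ is at most a quarter of the side of $B$. For a grid cube $Q$ meeting $B$, let $Q^+$ be its dilate by the factor $W$, and let $\hat Q$ be its parent. Then $Q^+\subset3\hat Q\subset2B$.

Call $Q$ *bad* if $[\zeta]_{3Q}\le C[\zeta]_{Q^+}$ fails for some $\zeta$ in equilibrium in $Q^+$. If $Q$ has side $s$, then by (B3) this event has probability at most $Ce^{-s^{3-\theta}}$. It depends only on the grains in $Q^+$, so the cubes of side $s$ form $W^3$ classes, each consisting of independent cubes. A class contains $m$ or more bad cubes with probability at most
$$(CH^9e^{-s^{3-\theta}})^m\le e^{-ms^{3-\theta}/2}.$$
Thus w.o.p., for all $B$, each class contains fewer than $HWs^{\theta-3}$ bad cubes. The total volume of the bad cubes meeting $B$ is then $\prec H$.

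Normalize so that $[\zeta]_{2B}+\|f\|_{L^\infty(2B)}=1$. If $Q$ is not bad, subtract from $\zeta$ the strain of the solution in $Q^+$ with source $f$ and zero boundary displacement. This gives
$$[\zeta]_{3Q}\le C[\zeta]_{3\hat Q}+CW^{3/2}.$$
There are $O(1/\theta)$ scales, and $[\zeta]_{3\hat Q}\prec1$ at the top scale. Hence $\|\zeta\|_{Q_y}\prec1$ for a grain lying in no bad cube, and $\|\zeta\|_Q^2\prec|Q|$ for a maximal bad cube $Q$. Summing proves ii). $\square$

On a regular configuration, i) and (B2) give
$$[\varepsilon]_B\le C\ \text{ if $B$ has side at least }H^{1/3}W,\qquad \max_y\|\varepsilon\|_{Q_y}\prec H^{1/p}. \tag{4}$$
If $f$ is supported in $B_s(x)$ and $s,s'$ are as in i), then duality gives
$$\|Gf\|_{B_{s'}(x)^c}\le C(s/s')^{3/2}\|f\|. \tag{5}$$

We next define the natural stress scale. For $s\ge2$, let $k(s)$ be the supremum of $|\langle g,\zeta\rangle|/\|\zeta\|_{B_s(x)}$ over all orientations, all $\alpha$, and all nonzero $\zeta$ in equilibrium in $B_s(x)$. The function $k$ is nonincreasing and bounded. A constant strain in a single crystal shows that $k(s)\ge cs^{-3/2}$. By duality, $\|\eta\|_{B_s(x)^c}\le Ck(s)$ for every configuration. Put
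$$s_0=H^{1/3}/W,\qquad \tau=s_0^{3/2}k(s_0).$$
Then $c\le\tau\le H^{1/2}$, and $\tau$ does not depend on $n$. On a regular configuration, for $s_0\le s\le n$ and $\zeta$ in equilibrium in $B_s(x)$, Lemma 2 i) yields
$$|\langle g,\zeta\rangle|\prec\tau[\zeta]_{B_s(x)},\qquad\text{and hence}\qquad R_x\prec\tau,\qquad\|\eta\|_{B_s(x)^c}\prec\tau s^{-3/2}. \tag{6}$$

**Lemma 3.** *Let $H^{1/3}W^2\le\rho\le\min(H^2,n/8)$, and let $S$ be a fixed set of grains. Let $F$ be one of the following:*

*a) the supremum of $\langle f,\varepsilon-E\rangle$ over a fixed family of fields with $|f|\le\rho^{-3}1_{B_\rho(x)}$;*

*b) $R_x/\tau$, in which case we require $S\cap B_\rho(x)=\emptyset$.*

*There is a function $\psi$ of $\omega_{S^c}$ such that, for all $u>0$,*
$$P\Big(\omega\text{ regular},\ |F-\psi|>W^*\rho^{-3}\big(H+u\min(|S|,\rho^3)^{1/2}\big)\ \Big|\ \omega_{S^c}\Big)\le2e^{-u^2}.$$

*Proof.* Let $\omega,\omega'$ be regular and differ on $S'\subset S$. By (2), it suffices to estimate $\langle\zeta,(\mathsf A'-\mathsf A)\varepsilon'\rangle$, where $\zeta=Gf$ in case a) and $\zeta=\eta/\tau$ in case b).

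Cover $B_\rho(x)^c$ by cubes $B$ whose sides are comparable to a small fixed fraction of their distance $d$ from $x$, using $O(1)$ cubes for each dyadic $d$. In case a), add the cube $B_\rho(x)$. By (5) and (6), both $[\zeta]_{2B}$ and the supremum of the source in $2B$ are $\prec(\rho+d)^{-3}$.

If $d\le H^3$, Lemma 2 ii) applied to $\zeta$ and to $\varepsilon'$ bounds the contribution of $B$ by $W^*(|S'\cap B|+H)(\rho+d)^{-3}$. If $d>H^3$, Lemma 2 i) bounds the contribution of each grain by $W^*Hd^{-3}$. Therefore
$$|F(\omega)-F(\omega')|\le W^*H\rho^{-3}+\sum_{y\in S'}w_y,$$
with deterministic weights satisfying $w_y\prec\rho^{-3}$ and $\sum_yw_y^2\prec\rho^{-3}$.

We now use the standard Lipschitz extension. Let $\bar F(\omega)$ be the infimum of $F(\omega')+\sum_{y:\omega_y'\ne\omega_y}w_y$ over regular $\omega'$ that agree with $\omega$ off $S$. Put $\bar F=0$ if there is no such $\omega'$. On regular configurations $|F-\bar F|\prec H\rho^{-3}$. Changing a grain $y\in S$ changes $\bar F$ by at most $w_y$. McDiarmid's inequality gives the claim with $\psi=\mathbb E(\bar F\mid\omega_{S^c})$. $\square$

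### A.2. Lower bounds on stresses and sensitivities

Let $T(t)=P(R_x>t)$. We first show that the worst-case scale $\tau$ is reached with appreciable probability.

**Lemma 4.** *There is $\tau_0\succ\tau$ such that $T(2\tau_0)\ge V^{-1/2}$.*

*Proof.* All cubes are centered at $x$. Since $cs^{-3/2}\le k(s)\le C$, the pigeonhole principle gives $s\in[s_0/W,s_0]$ with $k(s/4)\le Ck(s)$. Choose $\alpha$ and a pattern of orientations in $B_s$ that attain $k(s)$ up to a factor 2. Let $\Lambda=B_{Ks}\setminus B_{s/2}$, where $K$ is a large constant.

For any configuration containing this pattern, Lemma 10 gives $\|\eta^\circ\|_\Lambda\ge ck(s)$. We also have $\|\eta\|_{B_{s/4}^c}\le Ck(s)$. Applying (B2) on cubes of side $s/8$ shows that $\eta$ satisfies the hypothesis of Lemma 12 on $\Lambda$.

Now draw $\omega$. By Markov's inequality and Lemma 1, with probability at least $1/2$,
$$[\varepsilon]_{B_s}\le C,\qquad[\varepsilon]_{B_{2Ks}}\le C,\qquad|(\varepsilon)_{B_{Ks}}-E|\le1/2,$$
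with $C$ independent of $K$. Inserting the pattern changes $\varepsilon$ by at most $Cs^{3/2}$ in $L^2$. For $K$ large, the new strain has $[\varepsilon^\circ]_\Lambda\ge1/4$ and $[\varepsilon]_{B_{2Ks}}\le C$. By (B2), it also satisfies the hypothesis of Lemma 12. Hence some choice of orientations in $B_{Ks}$ gives
$$R_x\ge|Z|\ge cs^{3/2}k(s)\succ\tau .$$
By (2), moving each of these orientations by at most $1/H$ changes $Z$ by $O(H^{-1/2})$. Given the orientations outside $B_{Ks}$, the set of choices so obtained has probability at least $\exp(-Cs^3\log H)\ge2V^{-1/2}$. $\square$

Given $(x,\alpha)$ and $U>0$, call a cube $\Lambda$ of grains, not containing $Q_x$, *$M$-sensitive* if
$$\|\varepsilon^\circ\|_\Lambda<M,\qquad\|\eta^\circ\|_\Lambda<MU,\qquad|\nabla_\Lambda Z|>U/M,$$
where $\nabla_\Lambda$ is the gradient in the orientations of $\Lambda$. By (2) and (3), the first two inequalities imply that the second derivatives of $Z$ in these orientations are $O(M^2U)$, for every choice of orientations in $\Lambda$.

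**Lemma 5.** *There are constants $\ell,M,c$ and a scale $\rho_0=H^{1/3}W^*$ with the following property. Let $\rho_0\le\rho\le\min(H,n/W)$. W.o.p., whenever $Z_{x,\alpha}\ge\tau_0$, there is $U\succ\tau\rho^{-3}$ for which $B_{\rho W}(x)\setminus B_{8\rho}(x)$ contains at least $c\rho^3$ $M$-sensitive cubes of the grid of mesh $\ell$ anchored at $x$.*

*Proof.* We first find many blocks that could be sensitive. We then show that it is very unlikely that few of them are, by a counting argument in the spirit of Kesten's pattern theorem [14].

*Step 1: many blocks carry both fields.* Let $\omega$ be regular and $Z\ge\tau_0$. Lemma 10 with $s=\rho W/2$, together with (4), gives a cube $D\subset B_s(x)\setminus B_{s/2}(x)$ of the grid of mesh $\rho$ such that $[\eta^\circ]_D\succ\tau\rho^{-3}$. Move to an adjacent cube as long as this more than doubles $[\eta^\circ]_D$. Since $\|\eta\|\le C$, we stop after $O(\log H)=o(W)$ moves. The final cube satisfies
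$$3D\subset B_{\rho W}(x)\setminus B_{8\rho}(x),\qquad[\eta^\circ]_{3D}\le2[\eta^\circ]_D .$$
Let $U$ be the power of two with $U\le[\eta^\circ]_D<2U$.

Cut $D$ into $N=(\rho/\ell)^3$ blocks $\Lambda$ of side $\ell$. Call a block *ample* if
$$[\eta^\circ]_\Lambda>U/2,\qquad[\varepsilon^\circ]_\Lambda>1/2,\qquad[\eta^\circ]_{2\Lambda}<KU,\qquad[\varepsilon^\circ]_{2\Lambda}<K. \tag{7}$$
By (B2) and the Paley–Zygmund inequality, the first condition holds for at least $4c_0N$ blocks, with $c_0>0$ independent of $\ell$. By Markov's inequality, the last two hold for all but $c_0N$ blocks if $K$ is large, again independently of $\ell$.

For the second condition, apply Lemma 3 a) at the center of $D$ to $F=N^{-1}\sum_\Lambda|(\varepsilon)_\Lambda-E|$. Take $S$ to be the whole torus and $u=(HW)^{1/2}$. If the exponent in $\rho_0$ is large enough, we obtain $F\le4\mathbb EF+o(1)$ w.o.p., simultaneously for all $D$. By Lemma 1, if $\ell$ is large, the second condition then fails for at most $c_0N$ blocks. So at least $2c_0N$ blocks are ample.

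*Step 2: resampling one block.* Suppose that $\Lambda$ satisfies (7) with each constant relaxed by a factor 2. For a large fixed $\ell$, (B2) and Lemma 12 show that $Z$ oscillates by at least $cU$ as the orientations in $\Lambda$ vary. Its gradient is therefore at least $cU$ somewhere on the compact connected manifold $SO(3)^\Lambda$. Its second derivatives are $O(U)$, and by (2) we always have $\|\varepsilon^\circ\|_\Lambda\le C$ and $\|\eta^\circ\|_\Lambda\le CU$. Hence there are constants $M_1$ and $c_1>0$ such that resampling $\Lambda$ makes it $M_1$-sensitive with probability at least $c_1$.

*Step 3: counting.* Fix $x,\alpha,D,U$, and put $\gamma=c_0c_1/4$. Let $\mathcal E_0$ be the event that $D$ has at least $2c_0N$ ample blocks but fewer than $\gamma N$ blocks that are $2M_1$-sensitive. Let $\mathcal E_j$ be the set of configurations $\omega'$ obtained from some $\omega\in\mathcal E_0$ by changing at most $j$ of its ample blocks.

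Suppose that $j\le HW$, so that $j=o(N)$. By (2), $\|\varepsilon'-\varepsilon\|^2+U^{-2}\|\eta'-\eta\|^2\le Cj$. All but $o(N)$ blocks are therefore unchanged and satisfy
$$\|\varepsilon'-\varepsilon\|_{2\Lambda}+U^{-1}\|\eta'-\eta\|_{2\Lambda}=o(1).$$
By (3), such a block can be $M_1$-sensitive for $\omega'$ only if it is $2M_1$-sensitive for $\omega$. Thus $\omega'$ has at most $2\gamma N$ blocks that are $M_1$-sensitive. It also has at least $c_0N$ blocks that are ample for $\omega$ and to which Step 2 applies.

Draw a configuration and resample a uniformly chosen block. The new configuration has the product law and is independent of the choice of block. If the initial configuration is in $\mathcal E_j$, then with probability at least $c_0c_1$ the new one is in $\mathcal E_{j+1}$ and the chosen block is $M_1$-sensitive. Consequently, for $j+1\le HW$,
$$c_0c_1P(\mathcal E_j)\le2\gamma P(\mathcal E_{j+1}).$$
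Hence $P(\mathcal E_0)\le2^{1-HW}$. A union bound over the $VH^{O(1)}$ choices of $x,\alpha,D,U$ completes the proof, with $M=2M_1$. $\square$

### A.3. The tail of the stress in one grain

Define $b=b_n=\inf\{t:T(t)\le H^7/V\}$. By Lemma 4 and (6), $2\tau_0\le b\prec\tau$.

**Lemma 6.** *There is $a$ with $\tau/H\prec a\le\tau/H$ such that:*

*i) $T(b-ua)\le V^{-1}H^{O(1+u)}$ for all $u\ge0$;*

*ii) if $n$ divides $r$, the maximum of $V/n^3$ independent copies of $X(n)$ lies in $(b-a,\ b+W^*\tau/H]$ with probability tending to one.*

*Proof.* i) Apply Lemma 5 with $\rho=\rho_0$. In a sensitive block, the gradient of $Z$ exceeds $U/M$ and the second derivatives are $O(U)$. Resampling this block therefore increases $Z$ by at least $cU\ge a$ with probability at least $c$, for a suitable $a$ as in the statement. There are at most $H^2$ blocks in $B_{\rho_0W}(x)$. Resampling a uniformly chosen one shows that
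$$T(t)\le H^3\,T(t+a)+\text{negligible}\qquad(t\ge\tau_0).$$
By iteration, $T(b-ua)\le V^{-1}H^{3u+11}$ as long as $b-ua\ge\tau_0$. When $b-ua=\tau_0$, Lemma 4 forces $H^{3u+11}\ge V^{1/2}$. Doubling the exponent thus makes the bound trivial for all larger $u$.

ii) *Lower bound.* We have $P(R_x\ge b)\ge H^7/V$. If $n<8H^2$, there are at least $cV/H^6$ independent tori, and the bound follows. Otherwise, apply Lemma 3 b) with $\rho=H^2$, $S=B_\rho(x)^c$ and $u=H$. W.o.p., $R_x$ is within $a/3$ of a function of the orientations in $B_\rho(x)$. This function is at least $b-a/3$ with probability at least $H^7/(2V)$. The tori contain at least $cV/H^6$ disjoint cubes $B_\rho(x)$, and the bound follows again.

*Upper bound.* We use entropy to control the gaps between quantiles, in the spirit of Devroye and Lugosi [15]. Let $t\ge b$ and $d=W^*\tau/H$. Put $\phi=\min(1,(R_x-t)_+/d)$, and let $\phi^y$ be its value after grain $y$ is resampled. Jensen's inequality gives
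$$\operatorname{Ent}(\phi^2)\ge\mathbb E\phi^2\,\log\frac1{T(t)}\ge\frac H2\,T(t+d).$$
By (B4) and the tensorization of entropy,
$$\operatorname{Ent}(\phi^2)\le C\log H\sum_y\mathbb E(\phi-\phi^y)_+^2+H^{-10}\,\mathbb E|\nabla\phi|^2 .$$
Irregular configurations make a negligible contribution. On regular ones, $|\nabla\phi|^2\le H^41_{R_x>t}$ almost everywhere. Take the $\alpha$ that attains $R_x$, and put $i_y=\|\eta\|_{Q_y}\|\varepsilon\|_{Q_y}$. For $y\neq x$, (2) and (3) give
$$(\phi-\phi^y)_+\le1_{R_x>t}\min(1,Ci_y/d).$$
The cube $B_{s_0}(x)$ contains $O(H/W^3)$ grains. By (4), (6) and Cauchy–Schwarz on dyadic shells, the sum of $i_y$ over $B_{H^3}(x)\setminus B_{s_0}(x)$ is $\prec\tau$. Outside $B_{H^3}(x)$, the sum of $i_y^2$ is $\prec\tau^2H^{-8}$. If the exponent in $d$ is large enough, it follows that
$$\sum_y(\phi-\phi^y)_+^2\le CHW^{-3}1_{R_x>t}.$$
Thus $T(t+d)\le T(t)/W+\text{negligible}$. After $\lceil8/\theta\rceil$ iterations we obtain $VT(b+Cd)\to0$, and a union bound concludes. $\square$

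Call $x$ *hot* if $R_x>b-a$. The next lemma bounds the cost of predicting this event from a neighborhood of $x$. Put $h_\rho=1+H^2\rho^{-3}$.

**Lemma 7.** *Let $\rho_0\le\rho\le\min(H^2,n/8)$. There is an event $\mathcal H_x^\rho$, determined by the orientations in $B_\rho(x)$, such that*
$$P(x\text{ is hot and }\mathcal H_x^\rho\text{ fails})\le V^{-1}e^{-W},\qquad P(\mathcal H_x^\rho)\le V^{-1}\exp(W^*h_\rho).$$
*If $\rho^3\ge H^2W^*$, then moreover $P(\mathcal H_x^\rho)\le V^{-1}H^{O(1)}$.*

*Proof.* Apply Lemma 3 b) with $S=B_\rho(x)^c$. With $d=W^*\tau\rho^{-3/2}h_\rho^{1/2}$, it gives
$$P\big(\omega\text{ regular},\ |R_x-\tau\psi|>jd\ \big|\ \omega_{S^c}\big)\le2e^{-j^2h_\rho}\qquad(j\ge1). \tag{8}$$
Let $t=b-a$, and note that $d/a\prec H\rho^{-3/2}h_\rho^{1/2}\le h_\rho$. Using (8) with $j=2$, and then Lemma 6 i), we get
$$P(\tau\psi>t-jd)\le2T(t-(j+2)d)+\text{negligible}\le V^{-1}e^{Ajh_\rho}\qquad(j\ge1) \tag{9}$$
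for an integer $A=W^*\ge W$. Define $\mathcal H_x^\rho=\{\tau\psi>t-4Ad\}$. The second bound of the lemma follows from (9). The first follows from (8) and (9), which bound the probability in question by
$$\text{negligible}+2V^{-1}\sum_{j\ge4A}e^{(A(j+1)-j^2)h_\rho}.$$
Finally, if $\rho^3\ge H^2W^*$ with a large enough exponent, then $(4A+2)d\le a$. The first inequality in (9) and Lemma 6 i) then give the last claim. $\square$

### A.4. Comparison of two tori

Put $\Delta_\rho=H\rho^{-3}+\rho^{-3/2}$.

**Lemma 8.** *Let $\mathbb T_n$ and $\mathbb T_{\tilde n}$ be filled from one family of independent orientations, each used at most once in each torus. Suppose that the fillings coincide on $B_\rho(x)$, where $\rho_0\le\rho\le\min(H^2,n/8,\tilde n/8)$. Then*
$$P\big(x\text{ is hot in }\mathbb T_n,\ |R_x-\tilde R_x|>W^*\tau\Delta_\rho\big)\le V^{-1}e^{-W/2}.$$

*Proof.* On either torus, consider $F=\langle f,\varepsilon-E\rangle$, where $f$ is fixed, constant on grains, and $|f|\le\rho^{-3}1_{B_\rho(x)}$. We claim that
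$$P(x\text{ is hot in }\mathbb T_n,\ |F|>W^*\Delta_\rho)\le CV^{-1}e^{-W}\log H. \tag{10}$$
Let $\rho_j=2^j\rho_0$ for $0\le j\le J$, with $\rho_J=\rho$. Let $F_j$ be the value of $F$ after the orientations in $B_{\rho_j}(x)$ are replaced by those of one independent copy. Put $F_{J+1}=0$. By Lemma 3 a) with $u=(HW)^{1/2}$, we have $|F-F_0|\prec H\rho^{-3}$ w.o.p.

For $j<J$, the configurations defining $F_j$ and $F_{j+1}$ have the product law and agree off $B_{\rho_{j+1}}(x)$. Lemma 3 a) gives
$$P\big(|F_j-F_{j+1}|>W^*\rho^{-3}(H+u\rho_j^{3/2})\big)\le4e^{-u^2}+\text{negligible}\qquad(u\ge1). \tag{11}$$
This also holds for $j=J$. Indeed, take $S$ to be the whole torus; since $\mathbb EF=0$, the constant $\psi$ satisfies $|\psi|\prec\Delta_\rho$.

The event in (11) is independent of the original orientations in $B_{\rho_j}(x)$, and hence of $\mathcal H_x^{\rho_j}$. Choose $u^2=W^*h_{\rho_j}$ with a large enough exponent. By Lemma 7, the probability that $x$ is hot and this event occurs is at most $2V^{-1}e^{-W}$. Since $u\rho_j^{3/2}\prec\rho_j^{3/2}+H$, summing over $j$ proves (10).

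The difference $\zeta=\varepsilon-\tilde\varepsilon$ is in equilibrium in $B_\rho(x)$. Apply (10), on both tori, to the components of the $W^6$ averages in Lemma 11, each divided by $W^6$. That lemma and (4) then show that $[\zeta]_{B_{\rho/2}(x)}\prec\Delta_\rho$ when $x$ is hot, except on an event of probability at most $\frac12V^{-1}e^{-W/2}$. The first inequality in (6) concludes the proof. $\square$

### A.5. The noise from distant grains

Here $n=r$. Let $H^{1+2/p}\le\rho^3\le H^3$ and $\sigma=\tau\rho^{-3/2}$. Given a fixed set $S$ of grains, call $x$ *admissible* if
$$B_\rho(x)\cap S=\emptyset\qquad\text{and}\qquad B_{\rho W}(x)\setminus B_{8\rho}(x)\subset S .$$

**Lemma 9.** *Let $1/H\le s\le1$. W.o.p., $\omega_{S^c}$ has the following property. For every $t\ge\tau_0$ and every set $I$ of at most $H^{O(1)}$ admissible sites,*
$$P\big(t\le\max_{x\in I}R_x\le t+s\sigma\ \big|\ \omega_{S^c}\big)\prec\sqrt s .$$

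*Proof.* We may assume that $s$ is smaller than any required absolute power of $1/W$, since the claim is otherwise trivial. For $y\in S$, write $\omega_y=\exp(\sqrt s\,\xi_y)\omega_y^0$. Here the $\xi_y$ are standard Gaussian vectors in the Lie algebra, the $\omega^0_y$ are Haar distributed, and all are independent. This preserves the law of $\omega$. Put $\omega^0=\omega$ off $S$. We show that, given $\omega^0$, the stresses are nearly affine in $\xi$, as in the second order Poincaré method [16].

*Step 1: the Hessian.* For admissible $x$ and regular $\omega$, we claim that
$$|\nabla_\xi^2Z_{x,\alpha}|_{HS}\prec s\sigma, \tag{12}$$
where $HS$ denotes the Hilbert–Schmidt norm. By (2) and (3), the Hessian divided by $s$ is the sum of the matrix
$$T_{yz}=\langle(\partial_y\mathsf A)\eta,\ G(\partial_z\mathsf A)\varepsilon\rangle,$$
its transpose, and diagonal blocks of size $O(u_yv_y)$. Here $u_y=\|\eta\|_{Q_y}$ and $v_y=\|\varepsilon\|_{Q_y}$. Since $G$ is bounded, for $Y,Y'\subset S$ we have
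$$|T_{Y\times Y'}|_{HS}\le C\min\Big(\|\eta\|_Y\max_{Y'}v,\ \ \|\varepsilon\|_{Y'}\max_Yu\Big).$$

Let $B=B_{H^3}(x)$. Let $Y'_1$ consist of the $\lceil H\rceil$ grains of $B$ with largest $v$. From each cube in the proof of Lemma 3 with $d\le H^3$, take the $\lceil H\rceil$ grains with largest $u$, and call their union $Y_1$. Lemma 2 and (6) give
$$\|\varepsilon\|_{Y_1'}\prec H^{1/2},\qquad v\prec1\text{ on }B\setminus Y_1',\qquad\|\eta\|_{Y_1}\prec\tau\rho^{-3}H^{1/2},\qquad u\prec\tau\rho^{-3}\text{ on }S\setminus Y_1 .$$
We split the entries of $T$ into four groups.

- The columns in $B\setminus Y_1'$ contribute $\prec\|\eta\|_S\prec\sigma$.
- The rows in $Y_1$ contribute $\prec\tau\rho^{-3}H^{1/2+1/p}\le\sigma$, by (4).
- The entries in $(S\setminus Y_1)\times Y_1'$ contribute $\prec\tau\rho^{-3}H^{1/2}\le\sigma$.
- For the columns outside $B$, use $v^2\le H$. By (6), the rows outside $\frac12B$ contribute $\prec\tau H^{-4}\le\sigma$. For $y\in\frac12B$, (5) gives $\|G(\partial_y\mathsf A)\eta\|_{B^c}\prec H^{-4}u_y$, so these rows also contribute $\prec\sigma$.

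The same splitting bounds the diagonal blocks, and (12) follows.

*Step 2: linearization.* For $i=(x,\alpha)$, let $\mu_i=\mathbb E(Z_i\mid\omega^0)$ and $\gamma_i=\mathbb E(\nabla_\xi Z_i\mid\omega^0)$. By Markov's inequality, w.o.p. the conditional probability given $\omega^0$ that Lemma 2 or Lemma 5 fails is negligible. The Hessian is always $V^{O(1)}$. Applying (B5) twice, with a fixed exponent $q$ large in terms of $\theta$, we obtain
$$|\nabla_\xi Z_i-\gamma_i|+|Z_i-\mu_i-\gamma_i\cdot\xi|\prec s\sigma \tag{13}$$
for all $x\in I$ and all $\alpha$, with conditional probability at least $1-1/H$.

With probability at least $1-1/H$, we also have $\sqrt s|\xi_y|\le1$ for all $y$ within distance $\rho W$ of $I$. In this range the differential of the exponential map has a bounded inverse. Lemma 5 then gives $|\nabla_\xi Z_i|\succ\sqrt s\,\sigma$ whenever $Z_i\ge\tau_0$. By (13), such an index satisfies $|\gamma_i|\ge\sqrt s\,\sigma/W^*$.

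Let $I'$ be the set of indices $i=(x,\alpha)$ with $x\in I$ that satisfy this last inequality. It is determined by $\omega^0$. On the event in the statement, and outside the exceptional events above, $\max_{i\in I'}(\mu_i+\gamma_i\cdot\xi)$ lies within $W^*s\sigma$ of $t$. By (B6), this has conditional probability $\prec\sqrt s$. Averaging over $\omega^0_S$ completes the proof. $\square$

### A.6. Proofs of the theorems

Lemma 6 ii) with $n=r$ shows that, with probability tending to one,
$$\tau_0\le b_r-a<X(r)\le b_r+W^*\tau/H. \tag{14}$$
In particular $m_r$ lies in this interval, so $\tau\prec m_r\prec\tau$.

Given a scale $\rho$, we partition the specimen into boxes $D_j$ with sides between $\rho/4$ and $\rho/2$, and choose a site $x_j\in D_j$.

*Proof of Theorem 1.* Part i) follows from (14).

For ii), take $\rho^3=H^2W^*$ as in the last claim of Lemma 7. With probability tending to one, at most $H^{O(1)}$ sites satisfy $\mathcal H_x^\rho$, and $x_*$ is one of them.

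Sort the boxes into $O(W^3)$ classes so that, within a class, the points $x_j$ are more than $2\rho W$ apart. Fix a class. Let $S$ be the complement of the union of its cubes $B_{4\rho}(x_j)$, and let $I$ be the set of sites in its boxes that satisfy $\mathcal H_x^\rho$. These sites are admissible, and $I$ is determined by $\omega_{S^c}$.

An interval of length $2m_rH^{-1-\delta}$ has length at most $s\sigma$ with $s=W^*H^{-\delta}$. By (14), only its part above $\tau_0$ matters. Applying Lemma 9 and summing over the classes, the probability that $X(r)$ lies in this interval is at most $W^*H^{-\delta/2}+o(1)$, uniformly in its position. This tends to zero when $\theta$ is small. $\square$

*Proof of Theorem 2.* Take $\rho=\min(H^2,L/W)$. Let $\tilde x$ maximize $\tilde R_x$, with ties broken uniformly at random. By stationarity, each of $x_*$ and $\tilde x$ is uniformly distributed within its cell. With probability $1-O(1/W)$, the cubes of side $\rho$ around them therefore lie inside their cells.

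By Lemma 6 ii), with probability tending to one, $x_*$ is hot in the specimen and $\tilde x$ is hot in its own periodic cell. Apply Lemma 8 with $(n,\tilde n)=(r,L)$ and with $(n,\tilde n)=(L,r)$, and take a union bound over the sites. With probability tending to one,
$$|R_x-\tilde R_x|\le w:=W^*m_r\Delta_\rho\quad\text{for }x\in\{x_*,\tilde x\},\qquad\text{and hence}\qquad|X(r)-\tilde X|\le w. \tag{15}$$

Under the hypothesis of i), $w=o(m_r)$, and the claim follows from Theorem 1 i). Under the hypothesis of ii), $w\le m_rH^{-1-\delta/4}$, and the claim follows from (15) and Theorem 1 ii). The same two facts give
$$\lambda:=\sup_tP(|\tilde X-t|\le2w)\to0 .$$

For iii), we may assume that there are at least two cells. By (15), the maximum of $\tilde R_x$ over the cell of $x_*$ is at least $\tilde X-2w$. It suffices to show that the two largest cell maxima differ by more than $2w$ with probability tending to one.

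Split the cells into two groups whose sizes differ by at most one, and let $X',X''$ be the group maxima. By exchangeability, the probability of a gap of at most $2w$ is at most
$$2P(|X'-X''|\le2w)\le2\sup_tP(|X'-t|\le2w).$$
The distribution function of $\tilde X$ is that of $X'$ raised to a power $\nu\in[1,3]$. Since $y^\nu-z^\nu\ge(y-z)^\nu$ for $y\ge z\ge0$, the last supremum is at most $\lambda^{1/3}$. $\square$

*Proof of Theorem 3.* Choose $\rho$ between $2H^{(2-\delta)/3}$ and $4H^{(2-\delta)/3}$. Then $\rho\ge2L$, and $\rho^3\ge H^{1+2/p}$ because $\delta\le1-2/p$. Put
$$S_j=B_{2\rho W}(x_j)\setminus B_{4\rho}(x_j),$$
and let $I_j$ be the set of sites within distance $L$ of $D_j$. These sites are admissible for $S_j$.

Consider the sites whose $L$-neighborhoods avoid $S_j$; they include all of $D_j$. Let $\mathcal A_j$ be the event that the highest ranked of these sites lies in $D_j$. This event is determined by $\omega_{S_j^c}$ and contains $\{\hat x\in D_j\}$. If $|x_j-x_k|>2\rho W$, then each of $D_j$ and $D_k$ takes part in the comparison for the other, so $\mathcal A_j\cap\mathcal A_k=\emptyset$. Therefore
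$$\sum_jP(\mathcal A_j)\le CW^3 .$$

Suppose that (14) holds, that $\hat x\in D_j$, and that $|\hat x-x_*|\le L$. Then $\max_{x\in I_j}R_x$ lies in the interval (14), whose length is at most $s\sigma$ with $s=W^*H^{-\delta/2}$. Lemma 9 yields
$$P(|\hat x-x_*|\le L)\le W^*\sqrt s\sum_jP(\mathcal A_j)+o(1)\le W^*H^{-\delta/4}+o(1).$$
The bound does not depend on the rule, and it tends to zero when $\theta$ is small. $\square$

## Appendix B: Supplementary materials

We use the notation introduced at the start of Section A.1.

### B.1. Results quoted from the literature

We use the inequalities of Korn and Caccioppoli freely. If $\zeta$ is in equilibrium, then $\kappa\nabla\operatorname{tr}\zeta=-\operatorname{div}(\mathsf A\zeta^\circ)$. Nečas's inequality therefore gives
$$\inf_{\lambda\in\mathbb R}\|\zeta-\lambda I\|_D\le C\|\zeta^\circ\|_D \tag{B0}$$
on a cube or a cubic annulus $D$ of fixed shape.

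*Meyers estimates* [17, 18]. There is $p>2$, depending only on the ellipticity bounds, such that
$$\|Gf\|_{L^q}\le C\|f\|_{L^q}\qquad\text{for }p'\le q\le p. \tag{B1}$$
For $\zeta$ in equilibrium in $2B$,
$$\big((|\zeta|^p)_B\big)^{1/p}\le C[\zeta]_{2B}. \tag{B2}$$
Applying this to $\zeta-\lambda I$ and using (B0) shows that (B2) also holds with $\zeta^\circ$ on both sides.

*Large-scale regularity* ([12, Theorem 1.1 and Remarks 1.3–1.4]; see also [13]). For independent grains in $\mathbb R^3$, any $\theta\in(0,1)$ and any $s\ge1$, the following holds with probability at least $1-Ce^{-s^{3-\theta}}$:
$$[\zeta]_{B_{s_1}}\le C[\zeta]_{B_{s_2}}\quad\text{for all }s\le s_1\le s_2\text{ and all }\zeta\text{ in equilibrium in }B_{s_2}. \tag{B3}$$
These references cover uniformly elliptic linear systems. Elasticity takes this form after adding to the energy a small multiple of the null Lagrangian $(\operatorname{div}u)^2-\operatorname{tr}((\nabla u)^2)$, which does not change the equation. Korn's inequality converts gradients into strains. For $s_2\le n$ the statement involves only the grains of one cube of side $n$, so it also holds on $\mathbb T_n$.

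*Bounded differences* [19]. Suppose that changing the independent variable $y$ changes $F$ by at most $w_y$. Then $P(|F-\mathbb EF|>u(\sum w_y^2)^{1/2})\le2e^{-2u^2}$.

*An entropy inequality.* For Lipschitz $\phi\ge0$ on $SO(3)$ and large $H$,
$$\operatorname{Ent}(\phi^2)\le C\log H\operatorname{Var}\phi+H^{-10}\,\mathbb E|\nabla\phi|^2. \tag{B4}$$
To see this, let $\mathbb E\phi^2=1$, and let $h$ be the heat flow of $\phi^2$ at time $H^{-10}/4$. Fisher information decreases along the flow, so $\operatorname{Ent}(\phi^2)-\operatorname{Ent}(h)\le H^{-10}\mathbb E|\nabla\phi|^2$. Since $h\le CH^{15}$, we have $h\log h-h+1\le C\log H\,(\sqrt h-1)^2$. Finally, Jensen's inequality gives $\mathbb E(\sqrt h-1)^2\le2(1-\mathbb E\phi)\le2\operatorname{Var}\phi$.

*Gaussian inequalities.* Let $\xi$ be a standard Gaussian vector. For a smooth vector-valued function $\Phi$ and $q\ge2$, Pisier's inequality [20] gives
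$$\|\Phi(\xi)-\mathbb E\Phi(\xi)\|_{L^q}\le C_q\big\||\nabla\Phi(\xi)|_{HS}\big\|_{L^q}, \tag{B5}$$
with $C_q$ independent of the dimensions. If $|\gamma_i|\ge\sigma_0$ for $1\le i\le N$, Nazarov's inequality [21] states that, for all real $\mu_i$ and $t$ and all $w>0$,
$$P\big(t\le\max_i(\mu_i+\gamma_i\cdot\xi)\le t+w\big)\le\frac w{\sigma_0}\big(\sqrt{2\log N}+2\big). \tag{B6}$$

### B.2. Two estimates for equilibrium strains

**Lemma 10.** *If $8\le s\le n$ and $\zeta$ is in equilibrium in $B_s(x)$, then*
$$|\langle g,\zeta\rangle|\le C\|\eta^\circ\|_{B_s(x)\setminus B_{s/2}(x)}\,\|\zeta\|_{B_s(x)} .$$

*Proof.* This is a form of Betti's reciprocity. Let $D$ be the annulus, and choose $\lambda$ as in (B0) for $\eta$ on $D$. Write $\zeta=\nabla^su$ and $\eta_1:=\eta-\lambda I=\nabla^sv$. Let $\chi$ be a cutoff supported in $B_s(x)$, equal to 1 on $B_{s/2}(x)$, with $|\nabla\chi|\le C/s$. Since $\mathsf AI$ is constant, $\operatorname{div}(\mathsf A\eta_1-g)=0$. Hence
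$$\langle g,\zeta\rangle=\langle\mathsf A\eta_1,\nabla^s(\chi u)\rangle-\langle\mathsf A\zeta,\nabla^s(\chi v)\rangle=\int_Du\cdot(\mathsf A\eta_1)\nabla\chi-v\cdot(\mathsf A\zeta)\nabla\chi .$$
After subtracting rigid motions, Korn's inequality gives $\|u\|_D\le Cs\|\zeta\|_D$ and $\|v\|_D\le Cs\|\eta_1\|_D$. The claim follows from (B0). $\square$

**Lemma 11.** *Let $W$ be large, and cut $B_\rho$ into $W^6$ equal cubes $D$. If $\zeta$ is in equilibrium in $B_\rho$, then*
$$[\zeta]_{B_{\rho/2}}\le C\max_D|(\zeta)_D|+2^{-W/8}[\zeta]_{B_\rho}.$$

*Proof.* Let $Q$ be a grid cube of side $\rho/W$ with $3Q\subset B_\rho$. We claim that
$$[\zeta]_Q\le\tfrac12[\zeta]_{3Q}+C\max_D|(\zeta)_D|.$$
Otherwise, rescaling $Q$ to the unit cube gives a sequence of equilibrium strains with $[\zeta]_{3Q}=1$ and $[\zeta]_Q>1/2$, whose averages on finer and finer grids tend uniformly to zero. These strains converge weakly to zero. By Korn's inequality and Rellich's theorem, their displacements tend to zero in $L^2(3Q)$ modulo rigid motions. This contradicts Caccioppoli's inequality.

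Now $[\zeta]_{3Q}$ is at most the largest $[\zeta]_{Q'}$ over grid cubes $Q'\subset3Q$, and always $[\zeta]_{Q'}\le W^{3/2}[\zeta]_{B_\rho}$. Starting from any $Q\subset B_{\rho/2}$ and iterating $W/4$ times proves the lemma. $\square$

### B.3. Rotating the grains changes the stress

The last lemma is the only place where $\beta\ne0$ is used.

**Lemma 12.** *Fix $K>0$ and a cube or cubic annulus $\Lambda_0$. There are $c,\ell_0>0$ with the following property. Let $\Lambda\subset\mathbb T_n$ be a union of grains that is a translate of $\ell\Lambda_0$, with $\ell\ge\ell_0$, and that does not contain $Q_x$. Suppose that both $\zeta=\varepsilon$ and $\zeta=\eta$ satisfy*
$$\big((|\zeta^\circ|^p)_\Lambda\big)^{1/p}\le K[\zeta^\circ]_\Lambda .$$
*Then two choices of the orientations in $\Lambda$ give values of $Z$ that differ by at least $c\|\varepsilon^\circ\|_\Lambda\|\eta^\circ\|_\Lambda$.*

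*Proof. Step 1: an isotropic reference medium.* We use a comparison medium, as in the method of Hashin and Shtrikman [22]. Fill $\Lambda$ with the isotropic material obtained by dropping the term $\beta\Pi$. Let $G_0,Z_0,a,b$ be the resulting versions of $G,Z,\varepsilon,\eta$. By (2) and (B1), the $L^2(\Lambda)$ and $L^p(\Lambda)$ norms of $a^\circ$ and $b^\circ$ are comparable to those of $\varepsilon^\circ$ and $\eta^\circ$.

A choice of orientations in $\Lambda$ defines a field of projections $\Pi$, which we extend by zero. By (2), the corresponding stress is
$$Z=Z_0-\beta\langle\Pi b,\mathcal T\,\Pi a\rangle,\qquad\mathcal T=(1+\beta\,\Pi G_0\Pi)^{-1}. \tag{B7}$$
We have $0\le\Pi G_0\Pi\le1/(2\mu)$ and $2\mu+\beta>0$. Hence $c\le\mathcal T\le C$ as self-adjoint operators.

*Step 2: two facts about frames.* First, every traceless symmetric matrix $N$ satisfies $\Pi(o)N=0$ for some frame $o$. Indeed, take any unit vector $e$ with $e\cdot Ne=0$. The form $N$ is traceless on $e^\perp$, so it has an orthonormal pair of null vectors there.

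Second, let $A$ and $B$ be nonzero traceless symmetric matrices. Then there are $\lambda\ne0$ and a frame $o$ such that
$$\Pi(o)(B-\lambda A)=0,\qquad\Pi(o)A\ne0. \tag{B8}$$
If $B=\lambda A$, take an eigenframe of $A$. Otherwise take $\lambda=1$ and $N=B-A$. The form $N$ is indefinite, and a quadratic form that vanishes on the null cone of an indefinite form is a multiple of it. So some unit vector $e$ has $e\cdot Ne=0$ and $e\cdot Ae\neq0$. Complete $e$ to a frame as above.

*Step 3: compactness.* Suppose that the lemma fails along a sequence with $\ell\to\infty$ and $c\to0$. Rescale to $\Lambda_0$, and normalize so that $\|a^\circ\|_{\Lambda_0}=\|b^\circ\|_{\Lambda_0}=1$. The fields $a,b$ are strains of solutions of a fixed isotropic Lamé system in $\Lambda_0$. By (B0) and interior regularity, along a subsequence $a^\circ,b^\circ$ converge locally uniformly to real-analytic fields $A,B$. The $L^p$ bounds upgrade this to convergence in $L^2(\Lambda_0)$, so neither limit vanishes identically. Since $\Lambda_0$ is connected, both are nonzero at some interior point $y_0$.

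Every measurable field of frames on $\Lambda_0$ is a limit in measure of fields that are constant on the rescaled grains. Along such approximations, $\Pi a\to\Pi A$ and $\Pi b\to\Pi B$ in $L^2$.

We make two choices of frames, using Step 2 and measurable selection. For the first, require $\Pi A=0$ everywhere. The bilinear term in (B7) then tends to zero.

For the second, take $\lambda$ and $o$ from (B8) for $A(y_0)$ and $B(y_0)$. Use the frame $o$ on a small ball $D$ around $y_0$, and frames with $\Pi(B-\lambda A)=0$ elsewhere. As $D$ shrinks, $\|\Pi(B-\lambda A)\|=o(|D|^{1/2})$, whereas $\|\Pi A\|$ is at least a fixed multiple of $|D|^{1/2}$. Moreover,
$$|\langle\Pi b,\mathcal T\Pi a\rangle|\ge c|\lambda|\,\|\Pi a\|^2-C\|\Pi(b-\lambda a)\|\,\|\Pi a\|,$$
where $c,C$ are the bounds on $\mathcal T$. For a fixed, sufficiently small $D$, the right side has a positive limit. Since $\beta\ne0$, the two choices give normalized values of $Z$ that stay apart, which is a contradiction. $\square$

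## References

[1] Weibull, W. (1951). A statistical distribution function of wide applicability. *J. Appl. Mech.*, **18**, 293–297.

[2] Przybyla, C. P. and McDowell, D. L. (2010). Microstructure-sensitive extreme value probabilities for high cycle fatigue of Ni-base superalloy IN100. *Int. J. Plast.*, **26**, 372–394.

[3] Gu, T., Stopka, K. S., Xu, C. and McDowell, D. L. (2020). Prediction of maximum fatigue indicator parameters for duplex Ti–6Al–4V using extreme value theory. *Acta Mater.*, **188**, 504–516.

[4] Vandekerkhove, P., Padbidri, J. M. and McDowell, D. L. (2014). Integrated Cumulative Error (ICE) distance for non-nested mixture model selection: Application to extreme values in metal fatigue problems. *Electron. J. Stat.*, **8**, 3141–3175.

[5] Gloria, A. and Otto, F. (2011). An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*, **39**, 779–856.

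[6] Gloria, A., Neukamm, S. and Otto, F. (2015). Quantification of ergodicity in stochastic homogenization: optimal bounds via spectral gap on Glauber dynamics. *Invent. Math.*, **199**, 455–515.

[7] Stopka, K. S., Yaghoobi, M., Allison, J. E. and McDowell, D. L. (2022). Simulated effects of sample size and grain neighborhood on the modeling of extreme value fatigue response. *Acta Mater.*, **224**, 117524.

[8] Bretin, R. and Bocher, P. (2025). Neighborhood and surface effects on polycrystal stress field extreme values: An analysis in linear elastic range by means of cellular automaton. *Int. J. Fatigue*, **192**, 108710.

[9] Machta, J. and Guyer, R. A. (1987). Largest current in a random resistor network. *Phys. Rev. B*, **36**, 2142.

[10] Li, Y. S. and Duxbury, P. M. (1987). Size and location of the largest current in a random resistor network. *Phys. Rev. B*, **36**, 5411.

[11] Armstrong, S. N. and Smart, C. K. (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.*, **49**, 423–481.

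[12] Armstrong, S. N. and Mourrat, J.-C. (2016). Lipschitz regularity for elliptic equations with random coefficients. *Arch. Ration. Mech. Anal.*, **219**, 255–348.

[13] Gloria, A., Neukamm, S. and Otto, F. (2020). A regularity theory for random elliptic operators. *Milan J. Math.*, **88**, 99–170.

[14] Kesten, H. (1963). On the number of self-avoiding walks. *J. Math. Phys.*, **4**, 960–969.

[15] Devroye, L. and Lugosi, G. (2008). Local tail bounds for functions of independent random variables. *Ann. Probab.*, **36**, 143–159.

[16] Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, **143**, 1–40.

[17] Meyers, N. G. (1963). An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, **17**, 189–206.

[18] Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press.

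[19] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[20] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.*, **1206**, 167–241. Springer.

[21] Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[22] Hashin, Z. and Shtrikman, S. (1962). A variational approach to the theory of the elastic behaviour of polycrystals. *J. Mech. Phys. Solids*, **10**, 343–352.
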